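# Pattern Redundancy at the Output of Repetition Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repetition channel replaces each symbol of an i.i.d. sequence by one or more copies. Farnoud, Santhanam, and Milenkovic showed that after the runs of the output are collapsed, its pattern has worst case redundancy $O(\sqrt n)$. We determine how far this bound extends to the output itself. Let the alphabet be countably infinite, let its symbols use at most $K$ different repetition laws, and let each law add at most $\epsilon$ copies on average, for a fixed $0<\epsilon\le\infty$. Uniformly in $K$, the worst case pattern redundancy of the first $n$ output symbols is asymptotic to $2\sqrt{A_\epsilon\kappa n}-\kappa\ln n$ nats. Here $\kappa=\min\{K,A_\epsilon n/\ln^2n\}$, the constant $A_\epsilon>0$ is an explicit integral, and $A_\infty=\pi^2/6-1$. The average redundancy has the same order. Thus the order $\sqrt n$ is attainable exactly when $K$ is bounded, and it cannot be improved. With no restriction on $K$, the worst case redundancy is asymptotic to $A_\epsilon n/\ln n$, and a single known channel attains this value.

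## I. Introduction

When a sample is short compared with its alphabet, it is useful to model its *pattern*, which records which observations are equal and ignores their names. Orlitsky, Santhanam, and Zhang [1] proved that patterns of i.i.d. sequences have worst case redundancy $O(\sqrt n)$. Acharya et al. [2] later showed that the growth rate is $n^{1/3}$, up to logarithmic factors.

Farnoud, Santhanam, and Milenkovic [3], continuing [4], considered samples corrupted by repetitions. They proposed to estimate the distribution of the channel output and then invert the channel. Their estimators act on the *alternating sequence*, obtained by collapsing each run to one symbol. They bounded its pattern redundancy between a multiple of $n^{1/3}$ and $\pi\sqrt{2n/3}+\ln n$. Collapsing runs removes the channel entirely, so these bounds hold even if every symbol has its own repetition law.

The price is that runlengths are neither predicted nor encoded. Our goal is to find the best possible guarantee when they are kept. We do not revisit the redundancy of the alternating sequence itself.

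Suppose that the symbols use at most $K$ repetition laws, each adding at most $\epsilon$ copies on average. For fixed $0<\epsilon\le\infty$, Theorems 5 and 7 show that the worst case pattern redundancy of $n$ output symbols is asymptotic to

$$
\begin{cases}
2\sqrt{A_\epsilon Kn}-K\ln n, & K\le A_\epsilon n/\ln^2 n,\\[2pt]
A_\epsilon\, n/\ln n, & K> A_\epsilon n/\ln^2 n,
\end{cases}
$$

with $A_\epsilon$ given in (3). For arbitrary repetition channels the answer is $(\pi^2/6-1)\,n/\ln n$. Any fixed positive rate of symbol-dependent repetitions, however small, raises the redundancy from about $n^{1/3}$ to order $n/\ln n$. This order persists for average redundancy, and for one fixed channel known to the estimator.

Dhulipala and Orlitsky [5] showed that general Markov patterns can have unbounded per-symbol redundancy. For the processes studied here, it vanishes at a logarithmic rate. The closest results on runlengths concern binary renewal processes. Csiszár and Shields [6] proved that their redundancy has order $\sqrt n$, and Flajolet and Szpankowski [7] found the worst case asymptotics $2\sqrt{(\pi^2/6-1)n}$. Our case $K=1$, $\epsilon=\infty$ is essentially their result combined with [2], and we use their generating function.

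The main new difficulty is that a pattern does not reveal which law belongs to which observed symbol. Its probability is a sum over all matchings. Bounding this sum through its largest term loses a factor whose logarithm is of the same order as the answer. We avoid the loss by subsampling the laws.

Section II defines the model, and Section III collects the preliminaries. Section IV proves the upper and lower bounds for block estimators. Section V treats sequential estimators, and Section VI constructs the extremal known channel.

## II. Estimation over Repetition Channels

Fix $\epsilon\in(0,\infty]$. Let $\mathcal W_\epsilon$ be the set of distributions $W$ on $\{1,2,\dots\}$ with
$$\sum_r (r-1)W(r)\le\epsilon .$$
When $\epsilon=\infty$ this is no restriction, and we set $x/\infty=0$ for finite $x$.

A source is a distribution $p$ on a countably infinite alphabet $\mathcal A$. A channel assigns a law $W_a\in\mathcal W_\epsilon$ to each $a\in\mathcal A$. The pairs $(X_i,R_i)$ are i.i.d., and equal $(a,r)$ with probability $p_aW_a(r)$. The $i$th *block* consists of $R_i$ copies of $X_i$. The output $Y_1Y_2\cdots$ is the concatenation of the blocks, whose boundaries are not observed.

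The pattern $\Psi(y^n)$ replaces each symbol by its rank in order of first appearance. For $K\in\{1,2,\dots,\infty\}$, let $\mathcal Y^n_K$ be the set of distributions of $\Psi(Y^n)$, over all sources and all channels with at most $K$ distinct laws. The worst case and average redundancies are

$$
\hat R(\mathcal Y^n_K)=\inf_q\sup_{P\in\mathcal Y^n_K}\max_{\psi}\ln\frac{P(\psi)}{q(\psi)},
\qquad
\bar R(\mathcal Y^n_K)=\inf_q\sup_{P\in\mathcal Y^n_K}D(P\|q).
$$

We have $\bar R\le\hat R$. By Shtarkov's theorem [8],
$$\hat R(\mathcal Y^n_K)=\ln S(n,K),\qquad S(n,K)=\sum_\psi\sup_{P\in\mathcal Y^n_K}P(\psi).$$
Applying a fixed function to the observation cannot increase a Shtarkov sum. In particular, $S(n,K)$ is nondecreasing in $n$.

Throughout, constants may depend on $\epsilon$, and all asymptotic statements are uniform in $K$.

## III. Marked Patterns, Profiles, and Technical Preliminaries

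The *marked pattern* of $N\ge0$ pairs is $(\Psi(x^N),r^N)$. The *histogram* of a symbol is the finitely supported vector $t=(t_1,t_2,\dots)$, where $t_r$ counts its blocks of length $r$. We write
$$|t|=\sum_r t_r,\qquad \|t\|=\sum_r rt_r .$$
The *profile* of a marked pattern is the multiset of histograms of the symbols that appear in it. Since the pairs are i.i.d., marked patterns with the same profile have the same probability.

Histograms with $\|t\|=\ell$ correspond to partitions of $\ell$, of which there are at most $e^{\pi\sqrt{2\ell/3}}$ [9]. We also use the theorem of [2] that the class $\mathcal I^N_\Psi$ of i.i.d. patterns of length $N$ has worst case redundancy $N^{1/3}(\ln N)^{O(1)}$. We need only its consequence
$$\hat R(\mathcal I_\Psi^N)\le C_0N^{2/5}\qquad(N\ge1).\tag{1}$$

### A. The Constant $A_\epsilon$

Let $w_0=1$ and $w_j=e^{-j}j^j/j!$. This is the largest probability that a Poisson law gives to $j$, and $w_j\ge1/(e\sqrt j)$ for $j\ge1$. For $x>0$, put
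$$f(x)=\ln\sum_{j\ge0}w_je^{-jx}.$$
The classical tree function identity (see [7]) gives $f(x)=-\ln(1-\tau)$, where $\tau\in(0,1)$ solves $\tau-1-\ln\tau=x$. Hence
$$f'(x)=-\frac{\tau}{(1-\tau)^2},\qquad f''(x)=\frac{\tau(1+\tau)}{(1-\tau)^4}.$$
We have $\tau\le e^{-x}$, and $1-\tau\sim\sqrt{2x}$ as $x\to0$. It follows that $f(x)\le\frac12\ln(1/x)+O(1)$ for $x\le1$, that $f(x)=O(e^{-x})$ for $x\ge1$, and that
$$x|f'(x)|+x^2f''(x)=O(e^{-x/2})\qquad(x>0).\tag{2}$$

Define
$$u(x)=x+\ln\Big(1+\frac x\epsilon\Big),\qquad g(x)=f(u(x)),\qquad A=A_\epsilon=\int_0^\infty g(x)\,dx.\tag{3}$$
The function $g$ is decreasing and $0<g\le f$. Thus $0<A_\epsilon\le A_\infty$, where
$$A_\infty=-\int_0^1\ln(1-\tau)\Big(\frac1\tau-1\Big)d\tau=\frac{\pi^2}6-1 .$$

Given $n$ and $K$, set
$$\kappa=\min\Big\{K,\frac{An}{\ln^2n}\Big\},\qquad \beta=\sqrt{\frac{A\kappa}{n}},\qquad \Gamma=2\sqrt{A\kappa n}-\kappa\ln n .$$
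For large $n$,
$$\sqrt{A/n}\le\beta\le\frac A{\ln n},\qquad \beta n=\frac{A\kappa}\beta=\sqrt{A\kappa n}\le\Gamma\le2\sqrt{A\kappa n}.\tag{4}$$
Consequently, both $\kappa\ln(1/\beta)$ and $n^{1/3}\ln n$ are $o(\Gamma)$.

### B. Properties of Poisson Histograms

Let $\Lambda=\{cW:c\ge0,\ W\in\mathcal W_\epsilon\}$. For $\lambda\in\Lambda$, define
$$P_\lambda(t)=\prod_r e^{-\lambda_r}\frac{\lambda_r^{t_r}}{t_r!},\qquad \hat P(t)=\sup_{\lambda\in\Lambda}P_\lambda(t).$$
The next two lemmas estimate sums of $\hat P$ from above and below. In both, $\beta$ is a free parameter.

**Lemma 1.** *There is a constant $C_1\ge1$ such that, for $0<\beta\le1$ and every $j\ge1$,*
$$\sum_{t^1,\dots,t^j}\ \sup_{\lambda\in\Lambda}\prod_{i=1}^jP_\lambda(t^i)e^{-\beta\|t^i\|}\le C_1\beta^{-1}e^{A/\beta}.$$

*Proof.* The sum of $j$ independent histograms with law $P_\lambda$ has law $P_{j\lambda}$. Given the sum, the law of the summands does not depend on $\lambda$. Since $j\lambda\in\Lambda$ and $\|\cdot\|$ is additive, it suffices to treat $j=1$.

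Put $c_r=(1+\beta(r-1)/\epsilon)/(1+\beta)$. The mean constraint gives $\sum_rc_r\lambda_r\le\sum_r\lambda_r$ on $\Lambda$. Therefore
$$P_\lambda(t)\le\prod_re^{-c_r\lambda_r}\frac{\lambda_r^{t_r}}{t_r!}\le\prod_rw_{t_r}c_r^{-t_r}.$$
Now $\beta r+\ln c_r=\delta+u(\beta(r-1))$, where $\delta=\beta-\ln(1+\beta)\ge\beta^2/4$. The logarithm of the sum is thus at most
$$\sum_{r\ge1}f(\beta r+\ln c_r)\le f(\delta)+\sum_{i\ge1}g(\beta i)\le\ln\frac1\beta+O(1)+\frac A\beta .\qquad∎$$

**Lemma 2.** *Fix $\eta\in(0,1)$. For all sufficiently small $\beta>0$, there are integers $1\le h\le\ell\le A/\beta^2$ and a set $\mathcal T_0$ of histograms such that every $t\in\mathcal T_0$ satisfies*
$$|t|=h,\qquad\|t\|=\ell,\qquad t_2=t_3=0,\qquad h-t_1\le\beta^{-3/2},$$
*and*
$$\sum_{t\in\mathcal T_0}\hat P(t)\ge e^{2A(1-\eta)/\beta}.$$

*Proof.* Put $b=(1+\eta)\beta$. For $j\ge3$, draw independent variables $T_{j+1}$ with
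$$\Pr[T_{j+1}=i]=w_i\,e^{-iu(bj)-g(bj)},\qquad i\ge0.$$
The mean of $T_{j+1}$ is $-f'(u(bj))$, and its variance is $f''(u(bj))$. With all sums over $j\ge3$, define
$$B=\sum_jT_{j+1},\qquad U=\sum_j\frac{jT_{j+1}}{\epsilon+bj},\qquad V=U+\sum_jjT_{j+1}=\sum_jju'(bj)T_{j+1}.$$

We have $x\le xu'(x)\le u(x)$, the second inequality by concavity. So (2) gives
$$EB=O(b^{-1}\ln(1/b)),\qquad \operatorname{Var}V=O(b^{-3}),\qquad -xg'(x)=O(e^{-x/2}).$$
By Riemann approximation and integration by parts, as $b\to0$,
$$b^2\,EV=-b\sum_j(bj)\,g'(bj)\longrightarrow-\int_0^\infty xg'(x)\,dx=A.$$
By the inequalities of Markov and Chebyshev, the event
$$\mathcal E=\{B\le b^{-3/2},\ |V-EV|\le b^{-7/4}\}$$
has probability at least $1/2$ for small $b$.

Complete $T$ to a histogram by setting $T_1=\lceil U\rceil$ and $T_2=T_3=0$. On $\mathcal E$,
$$\|T\|=V+B+O(1)=(A+o(1))b^{-2}\le A/\beta^2 .$$
Set $\lambda_r=T_r$ for $r\le3$, and $\lambda_{j+1}=T_{j+1}/(1+bj/\epsilon)$ for $j\ge3$. If $\epsilon<\infty$, then $\sum_r(r-1)\lambda_r=\epsilon U\le\epsilon\lambda_1$. Hence $\lambda\in\Lambda$ for every $\epsilon$.

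Let $Q$ be the law of $T$, and let $G=\sum_jg(bj)=(A-o(1))/b$. Since $\sum_j(T_{j+1}-\lambda_{j+1})=bU$,
$$
P_\lambda(T)=w_{T_1}e^{bU}\prod_jw_{T_{j+1}}\Big(1+\frac{bj}\epsilon\Big)^{-T_{j+1}}
=w_{T_1}\,Q(T)\,e^{G+bV}.
$$
Thus $\hat P(T)\ge Q(T)e^{(2A-o(1))/b}$ on $\mathcal E$.

On $\mathcal E$, the pair $(|T|,\|T\|)$ takes $O(b^{-4})$ values. Let $(h,\ell)$ be the most likely one, and let $\mathcal T_0$ consist of the corresponding histograms in $\mathcal E$. Then $Q(\mathcal T_0)=\Omega(b^4)$. The claim follows because $1/(1+\eta)>1-\eta$. ∎

The last lemma passes from a family to its mixtures. Approximating a mixture by a few sampled components is Maurey's method [10]; sparse approximation of mixtures under logarithmic loss was studied by Li and Barron [11]. Here we add the envelope of the family to the sample, so that no bound on likelihood ratios is needed.

**Lemma 3.** *Let $\mathcal F$ be a family of nonnegative functions on a countable set, and let $Z\ge1$. Suppose that, for every $j\ge1$,*
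$$\sum_{t^1,\dots,t^j}\ \sup_{F\in\mathcal F}\prod_{i=1}^jF(t^i)\le Z.$$
*Let $\operatorname{conv}\mathcal F$ be the set of countable convex combinations of members of $\mathcal F$. Then, for all integers $k,s\ge0$,*
$$\sum_{t^1,\dots,t^k}\ \sup_{\nu\in\operatorname{conv}\mathcal F}\prod_{i=1}^k\nu(t^i)\le Z^s\Big(\frac{s+Z}{s+1}\Big)^k .$$

*Proof.* The case $k=0$ is trivial. Fix $t^1,\dots,t^k$ and $\nu$ with all $\nu(t^i)>0$. Let $F_0,\dots,F_s$ be i.i.d. members of $\mathcal F$ with mean $\nu$. Put $\hat F=\sup_{F\in\mathcal F}F$ and $H=\hat F+F_1+\dots+F_s$. At each $t^i$, independence and symmetry give
$$E\frac{\nu}{H}=E\frac{F_0}{H}\le E\frac{F_0}{F_0+\dots+F_s}\le\frac1{s+1},$$
where $0/0=0$. By the arithmetic–geometric mean inequality,
$$E\prod_{i=1}^k\Big(\frac{\nu(t^i)}{H(t^i)}\Big)^{1/k}\le\frac1{s+1}.$$
Hence some choice of $F_1,\dots,F_s$ satisfies $\prod_i\nu(t^i)\le(s+1)^{-k}\prod_iH(t^i)$. Expanding the last product, we obtain
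$$
\sup_\nu\prod_i\nu(t^i)\le\frac1{(s+1)^k}\sum_{\sigma}\ \prod_{i:\sigma(i)=0}\hat F(t^i)\ \prod_{j=1}^s\ \sup_{F\in\mathcal F}\prod_{i:\sigma(i)=j}F(t^i),
$$
where $\sigma$ ranges over the maps $\{1,\dots,k\}\to\{0,\dots,s\}$.

Now sum over $t^1,\dots,t^k$. The term indexed by $\sigma$ contributes at most $Z^{|\sigma^{-1}(0)|}Z^s$. These bounds add up to $Z^s(s+Z)^k$. ∎

## IV. Block Estimators for the Channel Output

### A. Upper Bound on the Worst Case Redundancy

For a marked pattern $z$ of $N$ pairs, let $\hat p_K(z)$ be the supremum of the probability that the first $N$ pairs have marked pattern $z$. The supremum is over all sources and all channels with at most $K$ laws.

Let $S^*(n,K)$ be the sum of $\hat p_\infty(z)$ over all marked patterns, with any $N$, that have $\sum_ir_i\le n$ and at most $K$ distinct *symbols*.

**Lemma 4.** *We have $\ln S^*(n,K)\le(1+o(1))\Gamma$.*

*Proof.* Marked patterns with the same profile are equally likely. Thus $S^*(n,K)$ is the sum, over the relevant profiles $\varphi$, of the supremum of the probability of $\varphi$.

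Fix a profile $\varphi$ of $N\le n$ pairs. As in [2], replace the number of pairs by a Poisson variable with mean $N$. This multiplies the probability of $\varphi$ by $w_N\ge1/(e\sqrt n)$. The histograms of the symbols $a\in\mathcal A$ become independent, with laws $P_{\lambda^a}$, where $\lambda^a=Np_aW_a$.

Put $L=(\ln n)^2/100$. Call a nonzero histogram *light* if $\|t\|\le L$, and *heavy* otherwise. There are at most $Le^{\pi\sqrt{2L/3}}\le Ln^{0.26}$ light histograms, and each occurs at most $n$ times. The light part of a profile therefore has $e^{O(n^{1/3})}$ possible values.

List the heavy part of $\varphi$ as $t^1,\dots,t^k$, and let $\varphi_t$ be the multiplicity of $t$ in this list. Then
$$k\le k_0:=\min\{K,n/L\}=O(\kappa).$$
If the profile is $\varphi$, there are $\prod_t\varphi_t!$ tuples of distinct symbols whose histograms are $t^1,\dots,t^k$, in this order. By Markov's inequality and independence, the Poisson probability of $\varphi$ is at most
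$$\frac1{\prod_t\varphi_t!}\prod_{i=1}^k\sum_aP_{\lambda^a}(t^i).\tag{5}$$

Let $\tilde\lambda^a=\max\{Np_a,1\}W_a$. For $t\ne0$, we claim that
$$P_{\lambda^a}(t)\le eNp_a\,P_{\tilde\lambda^a}(t).$$
This is clear if $Np_a\ge1$. Otherwise it follows from $P_{\lambda^a}(t)=e^{1-Np_a}(Np_a)^{|t|}P_{W_a}(t)$. Each inner sum in (5) is thus at most $en\,\nu(t^i)$, where $\nu=\sum_ap_aP_{\tilde\lambda^a}$ is a mixture.

Multiply (5) by $\exp(\beta n-\beta\sum_i\|t^i\|)\ge1$, take the supremum, and sum over profiles. Summing over multisets with weight $1/\prod_t\varphi_t!$ is the same as summing over tuples with weight $1/k!$. By Lemma 1, we may apply Lemma 3 to the functions $P_\lambda(t)e^{-\beta\|t\|}$, with $Z=C_1\beta^{-1}e^{A/\beta}$. This gives
$$S^*(n,K)\le e^{\beta n+O(n^{1/3})}Z^s\sum_{k\le k_0}\frac{(en)^k}{k!}\Big(\frac{s+Z}{s+1}\Big)^k .\tag{6}$$

Take $s=\lfloor\kappa\beta\rfloor$. Then $s\ln Z=O(\kappa)$, and $s\le n\le Z$ by (4). Hence $(s+Z)/(s+1)\le2Z/(\kappa\beta)$. Since $n/\kappa=A/\beta^2$, the $k$th term of the sum in (6) is at most
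$$\frac{\kappa^k}{k!}\,(C_2\beta^{-6})^k\Big(\frac{e^{A/\beta}}n\Big)^k$$
for a constant $C_2$.

The last factor is at most $(e^{A/\beta}/n)^\kappa$. Indeed, if $\kappa=K$, then $k\le\kappa$ and $e^{A/\beta}\ge n$. If $\kappa<K$, then $e^{A/\beta}=n$. We conclude that
$$\ln S^*(n,K)\le\beta n+\kappa\Big(\frac A\beta-\ln n\Big)+O\Big(\kappa\ln\frac1\beta+n^{1/3}\Big)=(1+o(1))\Gamma.\qquad∎$$

**Theorem 5.** *For fixed $\epsilon\in(0,\infty]$, uniformly in $K$,*
$$\hat R(\mathcal Y^n_K)\le(1+o(1))\big(2\sqrt{A_\epsilon\kappa n}-\kappa\ln n\big).$$

*Proof.* The pattern $\Psi(Y^n)$ is determined by the marked pattern of the blocks that end before position $n$, together with the pattern index of the next block. That index has at most $n$ values. Therefore
$$S(n,K)\le n\sum_{z:\ \sum_i r_i\le n}\hat p_K(z).\tag{7}$$
If $K>An/\ln^2n$, bound the sum by $S^*(n,\infty)$. Lemma 4 then applies with the same value of $\Gamma$.

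Suppose that $K\le An/\ln^2n$. Divide the symbols into groups according to their repetition laws. Treating groups as symbols gives a source and channel of the same kind, with at most $K$ symbols. The marked pattern $z$ is a function of the marked pattern $z'$ of the groups and of the patterns $\psi^{(1)},\psi^{(2)},\dots$ of the input symbols within the groups that appear.

Given the groups and the block lengths, the symbols within different groups form independent i.i.d. sequences. So the probability of $(z',\psi^{(1)},\psi^{(2)},\dots)$ is at most
$$\hat p_\infty(z')\prod_j\ \sup_{P\in\mathcal I_\Psi^{N_j}}P(\psi^{(j)}),$$
where $N_j$ is the number of blocks of the $j$th group in $z'$.

Sum over the $\psi^{(j)}$ using (1), and then over $z'$. By concavity, $\sum_jN_j^{2/5}\le K^{3/5}n^{2/5}$. Thus (7) gives
$$S(n,K)\le n\,e^{C_0K^{3/5}n^{2/5}}S^*(n,K).$$
Finally, $K^{3/5}n^{2/5}=\sqrt{Kn}\,(K/n)^{1/10}=o(\Gamma)$, and Lemma 4 completes the proof. ∎

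*Remark 6.* Counting profiles, as in [1] and [3], does not give the correct constant. For $K=\infty$, the profiles are multisets of partitions. The logarithm of their number is asymptotic to $(\pi^2/6)\,n/\ln n$ [12], regardless of $\epsilon$.

### B. Lower Bound on the Worst Case Redundancy

Both lower bounds use the following source. Given $k\le K$ with $k=O(n/\ln^2n)$, put
$$M=\lceil2n^{1/3}/k\rceil,\qquad m=kM.$$
The source is uniform on $m$ symbols, divided into $k$ groups of size $M$. The symbols in group $c$ share a law $W_c$.

At most $m!$ sequences over these symbols have a given pattern. This is the familiar saving from discarding labels (see [13]). For large $n$,
$$n/m^3\le1/8,\qquad \ln m!\le k\ln n+2n^{1/3}\ln n.\tag{8}$$

Every block will have length one or length at least four. We call blocks of the second kind *long*. A long block is *exposed* if an adjacent block carries the same symbol.

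**Theorem 7.** *For fixed $\epsilon\in(0,\infty]$, uniformly in $K$,*
$$\hat R(\mathcal Y^n_K)\ge(1-o(1))\big(2\sqrt{A_\epsilon\kappa n}-\kappa\ln n\big).$$

*Proof.* Fix $\eta\in(0,1)$, and take $h,\ell,\mathcal T_0$ from Lemma 2. Put $J=\beta^{-3/2}$ and $k=\lfloor\kappa\rfloor$. Since $\kappa$ is either an integer or equal to $An/\ln^2n$, we have $k=(1-o(1))\kappa$. Also, $k\ell\le\kappa A/\beta^2=n$.

For $\mathbf t=(t^1,\dots,t^k)\in\mathcal T_0^k$, let $\Omega(\mathbf t)$ be the set of sequences of $kh$ pairs in which the blocks of group $c$ have histogram $t^c$, for each $c$. Under any laws $W_1,\dots,W_k$, all members of $\Omega(\mathbf t)$ are equally likely.

The probability that every group receives exactly $h$ pairs is $w_h^k/w_{kh}\ge w_h^k$. If $W_c$ is proportional to $\lambda$, then $h$ draws from $W_c$ have histogram $t^c$ with probability at least $P_\lambda(t^c)$. Hence
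$$\sup_{W_1,\dots,W_k}\Pr[\Omega(\mathbf t)]\ge w_h^k\prod_{c=1}^k\hat P(t^c).\tag{9}$$

Call a member of $\Omega(\mathbf t)$ *good* if no four consecutive input symbols are equal and at most $8kJ/m$ long blocks are exposed. Consider a uniformly random member. Given the pair at one position, the probability that $j$ specified other positions carry the same symbol is at most $m^{-j}$, because $(h-i)/(kh-i)\le1/k$.

Four equal consecutive symbols therefore occur with probability at most $n/m^3\le1/8$. There are at most $kJ$ long blocks, so the expected number of exposed ones is at most $2kJ/m$. By Markov's inequality, at least half of $\Omega(\mathbf t)$ is good.

A good sequence can be recovered from its output and the list of output intervals occupied by exposed blocks. If a run contains a listed interval, all its unlisted positions are blocks of length one. Any other run is a single block if its length is at least four, and consists of blocks of length one otherwise. Thus, over all $\mathbf t$, at most
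$$m!\,(n^2+1)^{8kJ/m}$$
good sequences produce a given output pattern of length $k\ell$.

The probability of an output pattern is at least that of any sequence producing it. Summing (9) over $\mathbf t$ now gives
$$S(n,K)\ge S(k\ell,K)\ge\frac{w_h^k\,e^{2Ak(1-\eta)/\beta}}{2\,m!\,(n^2+1)^{8kJ/m}} .$$
We have $k\ln(1/w_h)=O(\kappa\ln(1/\beta))=o(\Gamma)$. Since $\beta^{-1/2}=O(n^{1/4})$,
$$\frac{kJ\ln n}{m}=O\Big(\frac\kappa\beta\,n^{-1/12}\ln n\Big)=o(\Gamma).$$
Together with (4) and (8), these estimates yield
$$\ln S(n,K)\ge2(1-\eta)\sqrt{A\kappa n}-\kappa\ln n-o(\Gamma)\ge(1-2\eta-o(1))\Gamma .$$
As $\eta$ was arbitrary, the theorem follows. ∎

### C. Lower Bound on the Average Redundancy

The next theorem shows that the order of growth is not caused by atypical outputs. We do not determine the leading constant in the average case.

**Theorem 8.** *For every $\epsilon\in(0,\infty]$ there is $c_\epsilon>0$ such that, for all large $n$ and all $K$,*
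$$\bar R(\mathcal Y^n_K)\ge c_\epsilon\min\Big\{\sqrt{Kn},\ \frac n{\ln n}\Big\}.$$

*Proof.* Let $\delta>0$ be a constant to be chosen. Use the source of Section IV-B with $k=\min\{K,\lfloor\delta n/\ln^2n\rfloor\}$. Put
$$\alpha=\min\{\epsilon,1\},\qquad N=\lfloor n/40\rfloor-1,\qquad d=\Big\lfloor\sqrt{\frac{\alpha N}{16k}}\Big\rfloor,\qquad\rho=\frac\alpha{4d}.$$
Then $d\to\infty$ uniformly in $K$, and $\mu:=N\rho/(kd)$ lies in $[4,5]$ for large $n$.

Let $\Theta=(\theta_{c,j})$, for $1\le c\le k$ and $1\le j\le d$, consist of independent fair bits. The law $W_c$ gives mass $1-\rho$ to $1$, and mass $\rho/d$ to each of the numbers $2j+2+\theta_{c,j}$. It adds at most $\rho(2d+2)\le\alpha$ copies on average, so $W_c\in\mathcal W_\epsilon$.

Fix $c$ and $j$, and put $I_j=\{2j+2,2j+3\}$. Estimate $\theta_{c,j}$ by the parity of the length of the first run of $Y^n$ that has a symbol in group $c$ and a length in $I_j$. If there is no such run, guess zero. For every value of $\Theta$, consider the following events.

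1. The first $N+1$ blocks have total length greater than $n$. Their expected length is at most $2(N+1)$, so this has probability at most $1/20$.
2. Four consecutive symbols among the first $N+1$ inputs are equal. By (8), this has probability at most $1/8$.
3. None of the first $N$ blocks has group $c$ and length in $I_j$. This has probability at most $e^{-\mu}\le e^{-4}$.
4. One of the first $N$ blocks has group $c$, has length in $I_j$, and is exposed. This has probability at most $2\mu/m$.
5. Two or three consecutive blocks among the first $N$ carry the same symbol of group $c$, and their total length is in $I_j$.

In the last event, one of the blocks must be long. There are at most $5N$ choices of the consecutive blocks and of a long block among them. The symbols are as required with probability at most $1/(km)$. Given the other lengths, the chosen block is long and has a suitable length with probability at most $2\rho/d$. So the last event has probability at most $10\mu/m$.

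If none of the five events occurs, a run of the required kind exists within the first $N$ blocks, and the first such run is a single block. The estimate is then correct. Hence the error probability is below $1/4$ for large $n$, and Fano's inequality gives $I(\theta_{c,j};Y^n)\ge1/8$.

The bits are independent, so $I(\Theta;Y^n)\ge kd/8$. Average redundancy is at least the mutual information under any prior. Therefore
$$\bar R(\mathcal Y^n_K)\ge I(\Theta;\Psi(Y^n))\ge\frac{kd}8-\ln m! .$$
For large $n$, we have $kd\ge c'\sqrt{kn}$, where $c'>0$ depends only on $\epsilon$. Also, $k\ln n\le\sqrt{\delta kn}$. Taking $\sqrt\delta=c'/16$ and using (8), we obtain
$$\bar R(\mathcal Y^n_K)\ge\frac{c'}{16}\sqrt{kn}-2n^{1/3}\ln n,$$
which proves the theorem. ∎

## V. Sequential Estimators for the Channel Output

A sequential estimator specifies $q(\psi_i\mid\psi^{i-1})$ at every step. It assigns to $\psi^n$ the product of these conditional probabilities. The usual mixture over horizons shows that neither $n$ nor $K$ has to be known. We make no claim about computational efficiency.

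**Theorem 9.** *Fix $\epsilon\in(0,\infty]$. There is a sequential estimator, depending only on $\epsilon$, whose worst case redundancy over $\mathcal Y_K^n$ is $(1+o(1))\Gamma$, uniformly in $K$. Conversely, for all large $n$ and all $K$, every sequential estimator $q$ satisfies*
$$\sup_{P\in\mathcal Y^n_K}\frac1n\sum_{i=1}^nE_P\,D\big(P(\cdot\mid\psi^{i-1})\,\|\,q(\cdot\mid\psi^{i-1})\big)\ge c_\epsilon\min\Big\{\sqrt{\frac Kn},\ \frac1{\ln n}\Big\}.$$

*Proof.* For $K<n$, let $q_{n,K}$ attain $\hat R(\mathcal Y^n_K)$. Let $q_{n,n}$ attain $\hat R(\mathcal Y^n_\infty)$. Extend each of these distributions to infinite patterns by appending ones, and put
$$q=\sum_{n\ge1}\sum_{K=1}^n\frac{q_{n,K}}{n^2(n+1)}.$$
The weights sum to one, so the conditional probabilities of $q$ define a sequential estimator. At time $n$, it loses at most $\ln(n^2(n+1))=o(\Gamma)$ relative to each $q_{n,K}$.

For large $n$, the value of $\Gamma$ is the same for all $K\ge n$. The first claim thus follows from Theorems 5 and 7. The second follows from Theorem 8 and the chain rule for divergence. ∎

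## VI. Estimation over a Known Channel

The lower bounds above treat the repetition laws as unknown. When their number is unrestricted, a complete description of the channel may be of no help, because the unknown source selects the laws that are used.

**Theorem 10.** *For every $\epsilon\in(0,\infty]$, there is a channel with laws in $\mathcal W_\epsilon$, not depending on $n$, with the following property. Let $\mathcal Y_*^n$ be the set of distributions of $\Psi(Y^n)$ obtained from this channel and all i.i.d. sources. Then, for every $n$,*
$$\hat R(\mathcal Y_*^n)=\hat R(\mathcal Y_\infty^n),\qquad \bar R(\mathcal Y_*^n)=\bar R(\mathcal Y_\infty^n).$$
*In particular, $\hat R(\mathcal Y_*^n)\sim A_\epsilon n/\ln n$ and $\bar R(\mathcal Y_*^n)=\Theta(n/\ln n)$.*

*Proof.* The finitely supported rational laws in $\mathcal W_\epsilon$ form a countable set. This set is dense in total variation: truncate a law, round its masses at $r\ge2$ downward, and move the remaining mass to $r=1$. Choose a channel that assigns each law in this set to infinitely many symbols.

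Take any source, any channel with laws $W_a\in\mathcal W_\epsilon$, and any $\eta>0$. Map each symbol $a$ injectively to a symbol whose law in the chosen channel is within $\eta$ of $W_a$. Transfer the source along this map.

Patterns are unchanged by relabeling, and $Y^n$ depends only on the first $n$ pairs. So the distribution of $\Psi(Y^n)$ changes by at most $n\eta$ in total variation. Hence $\mathcal Y_*^n$ is a dense subset of $\mathcal Y^n_\infty$.

For each $q$, both $\max_\psi\ln(P(\psi)/q(\psi))$ and $D(P\|q)$ are lower semicontinuous in $P$. Their suprema over the two classes therefore agree. The asymptotics follow from Theorems 5, 7, and 8. ∎
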